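# A Proximal Splitting Method with a Substitution Procedure and Near-Optimal Dependence on the Constraint Matrix

Claude

*Autonomous unpublished manuscript*

We study linearly constrained convex programs with $m$ separable blocks, each the sum of a closed convex function and a convex function with $L$-Lipschitz gradient. A KKT point is assumed to exist. Chao, Zhao, and Liang proved that their gradient-based ADMM attains a squared residual of $O(1/t)$ within $t$ sweeps over the blocks, and accelerated methods attain $O(1/t^2)$. We present a globally convergent method that attains $O(L^2/t^4+\|A\|_F^2/t^3)$, where $A$ is the constraint matrix. With $l$ constraints, it reaches relative accuracy $\varepsilon$ in $O(\sqrt{L/\varepsilon}+l\log^2(2+(L+\|A\|)/\varepsilon))$ sweeps, so that $l$ enters additively. For every prescribed spectrum of $A$, its complexity is optimal among deterministic methods up to a squared logarithm. Only sweeps are counted: the method also uses function values, and it solves auxiliary convex programs exactly between sweeps.

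## 1. Introduction

This paper concerns the separable convex program

$$\min\Big\{\sum_{i=1}^m[f_i(x_i)+g_i(x_i)]\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1}$$

Here $f_i$ is closed, proper and convex, $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex, $A_i\in\mathbb R^{l\times n_i}$, and $g_i$ is convex with an $L_i$-Lipschitz gradient on $\mathbb R^{n_i}$. We put $L=\max_iL_i>0$ and $A=(A_1,\dots,A_m)$. The set $\mathcal W^*$ of KKT points $w=(x,\lambda)$ is assumed nonempty. No strong convexity, rank condition or error bound is required.

For $m=2$, the classical tool is the alternating direction method of multipliers (ADMM) [1, 2]. Its direct extension to $m\ge3$ can diverge [3], and a substitution step restores convergence [4]. Chao, Zhao, and Liang [5] combined a substitution step with the following gradient-based scheme, which maps $w$ to $\bar w$:

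$$\begin{aligned}\bar x_i&=\arg\min_{y\in\mathcal X_i}\Big\{f_i(y)+\langle\nabla g_i(x_i),y\rangle+\tfrac12\|y-x_i\|_{G_i}^2\\&\qquad\qquad+\tfrac12\Big\|\sum_{j<i}A_j\bar x_j+A_iy+\sum_{j>i}A_jx_j-b-H^{-1}\lambda\Big\|_H^2\Big\},\\ \bar\lambda&=\lambda-H(A\bar x-b),\end{aligned}\tag{2}$$

where $H\succ0$ and $\lambda_{\min}(G_i)>L_i$. They proved that their iterates converge and that

$$\min_{0\le k\le t}\|w^k-\bar w^k\|^2=O(1/t)\,\|w^0-w^*\|^2,\qquad w^*\in\mathcal W^*\tag{3}$$

[5, Theorems 4 and 5]. Their Lipschitz condition is stated on $\mathcal X_i$, but it is applied to iterates that may leave $\mathcal X_i$. We therefore state it on the whole space.

With the usual choice $G_i=\tau_iI-A_i^THA_i$, each subproblem in (2) takes the form

$$\min\{f_i(y)+\tfrac{\tau_i}2\|y-c_i\|^2\mid y\in\mathcal X_i\}.\tag{4}$$

A *sweep* consists, for every block, of one evaluation of $g_i$ and $\nabla g_i$ and one solution of a problem (4), including its optimal value. We say that a point has *accuracy* $\varepsilon$ if its KKT residual is at most $\varepsilon R$, where $R=\operatorname{dist}(w^0,\mathcal W^*)$.

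Estimate (3) corresponds to $O(\varepsilon^{-2})$ sweeps. Halpern-accelerated ADMM [6, 7] and inexact augmented Lagrangian methods [8] reduce this to $O(\varepsilon^{-1})$. For the duality gap, the rate $O(L/t^2+\|A\|/t)$ is known [9]. Matching lower bounds appear in [7, 10]; they fix the spectral norm of $A$ and leave the number of constraints free.

When $l$ is small, one can nest a cutting-plane method and an accelerated gradient method, as in Xu [11] and Gladin et al. [12]. This is the closest earlier work. Nesting costs the *product* $l\sqrt{L/\varepsilon}$, up to logarithms. Bounds that exploit a decaying spectrum are classical for linear systems [13]. Low-rank models also reduce the number of matrix–vector products in matrix games [14], but there the subproblems involving the model are not counted.

We construct a convergent method that reaches accuracy $\varepsilon$ within

$$C\Big[\sqrt{\frac L\varepsilon}+\min_{r\in\{0,1,2,\dots\}}\Big\{\frac{\sigma_{r+1}}\varepsilon+(r+1)\log^2\Big(2+\frac{L+\sigma_1}\varepsilon\Big)\Big\}\Big]\tag{5}$$

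sweeps. Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$, padded with zeros, and $C$ is an absolute constant. The choice $r=0$ gives the order $1+\sqrt{L/\varepsilon}+\|A\|/\varepsilon$. The choice $r=l$ replaces the product above by a *sum*. For every Schatten norm $\|A\|_p=(\sum_i\sigma_i^p)^{1/p}$ with $1\le p<\infty$, the same method also needs at most

$$C\Big[1+\sqrt{L/\varepsilon}+(\|A\|_p/\varepsilon)^{p/(p+1)}\Big]\tag{6}$$

sweeps. To our knowledge, (5) and (6) are new for problem (1). Among deterministic methods, with block dimensions unrestricted, (5) is optimal for each spectrum up to the logarithmic factor. Bound (6) is optimal up to a constant.

The method differs from that of [5]. It requires $L$ and $A$, but neither $R$ nor $\varepsilon$. Between sweeps it solves log-determinant and second-order cone programs built from $A$ and the information already collected. These are assumed to be solved exactly and are not counted, so our bounds concern sweeps and not arithmetic operations.

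Several ingredients are borrowed:

- Inscribed ellipsoids come from [15], and a Gaussian relative-entropy objective with ellipsoidal constraints is used in [16]. Cutting-plane centers were combined with acceleration in [17].
- Level tests come from [18, 19]. Our averaged gradient point follows [20] and its dual interpretation in [21].
- Accumulated regularization is due to [22, 23].
- The outer step is the hybrid extragradient form [25] of the proximal method of multipliers [24].

The new element is Theorem 1, in which a single potential pays for both the accelerated steps and the cuts.

Section 2 collects preliminaries. Section 3 describes the method and proves its convergence. Section 4 proves (5) and (6), Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Let $n=\sum_in_i$ and $g(x)=\sum_ig_i(x_i)$. Let $f(x)=\sum_if_i(x_i)$ on $\prod_i\mathcal X_i$, and $f=+\infty$ elsewhere. We write $\|a\|_\Sigma^2=a^T\Sigma a$ and $\log_+a=\log\max\{a,1\}$. The letter $C$ denotes absolute constants.

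### 2.1. Variational Characterization of (1)

Define

$$\mathcal T(x,\lambda)=\big(\partial f(x)+\nabla g(x)-A^T\lambda,\ Ax-b\big),\qquad\operatorname{Res}(w)=\operatorname{dist}(0,\mathcal T(w)).\tag{7}$$

The operator $\mathcal T$ is monotone and has a closed graph, and $\mathcal W^*=\mathcal T^{-1}(0)$. The KKT residual $\operatorname{Res}$ controls the quantity in (3).

**Lemma 1.** *There is a constant $c_0$, depending only on $A$, $H$ and the $G_i$, such that scheme (2) satisfies $\|w-\bar w\|\le c_0\operatorname{Res}(w)$ for every $w$.*

*Proof.* Let $(v_1,\dots,v_m,v_0)\in\mathcal T(w)$. The $i$th objective in (2), restricted to $\mathcal X_i$, is $\lambda_{\min}(G_i)$-strongly convex. At $x_i$ it has the subgradient
$$v_i+A_i^TH\Big(v_0+\sum_{j<i}A_j(\bar x_j-x_j)\Big).$$
The norm of this vector therefore bounds $\lambda_{\min}(G_i)\|\bar x_i-x_i\|$. Now use induction on $i$ and the identity $\lambda-\bar\lambda=H(v_0+A(\bar x-x))$. □

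### 2.2. Some Notations

For $\omega\in\mathbb R^d$ and $\Sigma\succ0$, the *ellipsoid* $(\omega,\Sigma)$ is the set $\{\omega+\Sigma^{1/2}v:\|v\|\le1\}$. It lies in the half-space $\langle a,\cdot\rangle\le\beta$ exactly when $\langle a,\omega\rangle+\|a\|_\Sigma\le\beta$. Put

$$E(\omega,\Sigma)=\tfrac12\big(\|\omega\|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\big).\tag{8}$$

Then $E\ge E(0,I)=0$. Both $E$ and the containment constraint are convex in $(\omega,\Sigma^{1/2})$. Moreover, $E$ plus any affine function of $\omega$ has compact sublevel sets. The next lemma adapts the volume argument of [15].

**Lemma 2.** *Let $\Lambda$ be an affine function of $\omega$, and let $(\omega,\Sigma)$ minimize $E+\Lambda$ over the ellipsoids contained in a polyhedron $\mathcal C$. If $(\omega',\Sigma')\subseteq\mathcal C$ does not contain the point $\omega$, then*
$$(E+\Lambda)(\omega',\Sigma')\ge(E+\Lambda)(\omega,\Sigma)+1/9.$$

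*Proof.* Write $\Sigma=VV^T$ and $\Sigma'=VT^2V^T$ with $T=\operatorname{diag}(\tau_i)\succ0$. Let $\bar\omega=(\omega+\omega')/2$, $e=(\omega'-\omega)/2$ and
$$\Sigma_1=\tfrac14V(I+T)^2V^T,\qquad\Sigma_2=VTV^T+ee^T.$$

Take a half-space $\langle a,\cdot\rangle\le\beta$ containing $\mathcal C$, and put $\gamma=\beta-\langle a,\bar\omega\rangle$. Then $\|a\|_\Sigma\le\gamma+\langle a,e\rangle$ and $\|a\|_{\Sigma'}\le\gamma-\langle a,e\rangle$. Hence
$$\|a\|_{\Sigma_1}\le\tfrac12(\|a\|_\Sigma+\|a\|_{\Sigma'})\le\gamma,\qquad\|a\|_{\Sigma_2}^2\le\|a\|_\Sigma\|a\|_{\Sigma'}+\langle a,e\rangle^2\le\gamma^2.$$
So both ellipsoids $(\bar\omega,\Sigma_j)$, $j=1,2$, lie in $\mathcal C$.

We have $\Sigma_j\preceq\frac12(\Sigma+\Sigma')+ee^T$ and $\|\bar\omega\|^2+\|e\|^2=\frac12(\|\omega\|^2+\|\omega'\|^2)$. Therefore
$$(E+\Lambda)(\bar\omega,\Sigma_j)\le\tfrac12(E+\Lambda)(\omega,\Sigma)+\tfrac12(E+\Lambda)(\omega',\Sigma')-\tfrac12\log\pi_j,$$
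where $\pi_j=\det\Sigma_j/\sqrt{\det\Sigma\det\Sigma'}$. With $\zeta=V^{-1}e$,
$$\pi_1=\prod_i\frac{(1+\tau_i)^2}{4\tau_i},\qquad\pi_2=1+\sum_i\frac{\zeta_i^2}{\tau_i}.$$

If some $\tau_i\le1/2$, then $\pi_1\ge9/8$. Otherwise $\pi_2\ge9/8$, because the hypothesis says that $4\sum_i\zeta_i^2/\tau_i^2>1$. The minimality of $(\omega,\Sigma)$ now yields an increase of at least $\log(9/8)\ge1/9$. □

A *bracket* of width $\Delta$ for a function $P$ is a triple $(u,c,\Delta)$ with $c\le\min P\le P(u)\le c+\Delta$. If $P$ is $\nu$-strongly convex with minimizer $\hat x$, then

$$\|u-\hat x\|^2\le2\Delta/\nu.\tag{9}$$

For $\mu>0$, let $L_\mu=L+\sigma_1^2/\mu$, and let $S=S(\mu)$ be the least nonnegative integer with $2^S\mu\ge2L_\mu$. Define

$$K(\mu,\nu)=\min_{\widehat L\ge L}\Big\{1+\sqrt{\widehat L/\nu}+\sum_i\log_+\frac{\sigma_i^2}{\mu\widehat L}\Big\},\qquad N(\mu)=\sum_{s=0}^SK(\mu,2^s\mu).\tag{10}$$

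Clearly $N(\mu)\ge\sqrt{L/\mu}$. For $\mu=L+\sigma_1$ we have $S\le1$, and the choice $\widehat L=\mu$ gives $N(\mu)\le4$. We may thus define $\mu_k$, for $k\ge0$, as the smallest element of the grid $\{2^{-i}(L+\sigma_1):i=0,1,\dots\}$ with $N(\mu_k)\le2^{k+2}$.

## 3. Algorithm and Convergence Analysis

We first state the ellipsoid-guided proximal splitting method with substitution (EPS-S). It calls Procedure GR of Section 3.1, which multiplies the width of a bracket by $8/9$. To *refine* a bracket means to call GR 25 times, which divides the width by at least $18$. A bracket of width zero is left unchanged.

**Algorithm EPS-S.** Choose any $w^0$. Given $w^k=(x^k,\lambda^k)$, put $\mu=\mu_k$, $S=S(\mu)$, $\nu_s=2^s\mu$ and

$$h(x)=g(x)-\langle\lambda^k,Ax-b\rangle+\frac{\|Ax-b\|^2}{2\mu},\qquad Q_s=f+h+\frac{\nu_s}2\|\cdot-x^k\|^2.\tag{11}$$

Let $h_u$ denote the linearization of $h$ at $u$.

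*Step 1 (prediction procedure).*

(a) Let $u$ and $c$ be the minimizer and the minimum of $Q_S-h+h_{x^k}$. Put $\Delta=\frac12L_\mu\|u-x^k\|^2$.

(b) For $s=S,\dots,1$, put $\beta=\nu_s\|u-x^k\|^2+2\Delta$, refine $(u,c-\beta,\Delta+\beta)$ as a bracket for $Q_{s-1}$, and call the result $(u,c,\Delta)$. Then refine twice more for $Q_0$, and call the resulting point $u_0$.

(c) Put $P_0=Q_0$. For $s=0,\dots,S-1$, put $P_{s+1}=P_s+\frac{\nu_s}2\|\cdot-u_s\|^2$, refine the current bracket for $P_{s+1}$, and call its point $u_{s+1}$.

(d) Let $\tilde x^k$ minimize $P_S-h+h_{u_S}$. Put $\tilde w^k=(\tilde x^k,\lambda^k-(A\tilde x^k-b)/\mu)$ and

$$e^k=\nabla h(\tilde x^k)-\nabla h(u_S)-\sum_{s<S}\nu_s(\tilde x^k-u_s),\qquad D_k=\mu(w^k-\tilde w^k)+(e^k,0).\tag{12}$$

*Step 2 (substitution procedure).* Set

$$w^{k+1}=w^k-D_k/\mu_k.\tag{13}$$

The analysis has three parts:

1. Bound the number of sweeps used by GR.
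2. Show that $\{w^k\}$ is contractive with respect to $\mathcal W^*$.
3. Deduce convergence.

### 3.1. Verification of the Gap Reduction

GR receives a bracket $(u,c,\Delta)$, $\Delta>0$, for a function $P$ that equals $f+h$ plus a known quadratic with Hessian $\nu I$. Let $\widehat L$ attain the minimum defining $K(\mu,\nu)$, and put
$$\kappa=\sqrt{\widehat L/\nu},\qquad B=\frac A{\sqrt{\mu\widehat L}},\qquad\varrho^2=\frac{\Delta}{9\sqrt{\widehat L\nu}},\qquad\Gamma=\sum_i\log_+\frac{\sigma_i^2}{\mu\widehat L}.$$
We work with the rescaled function

$$\Pi(y)=\frac9\Delta\big(P(u+\varrho y)-c\big)=F(y)+\psi(y)+\frac\kappa2\|By\|^2,\tag{14}$$

where $\psi(y)=\frac9\Delta\big(g(u+\varrho y)-g(u)-\varrho\langle\nabla g(u),y\rangle\big)$.

The function $\psi$ is convex with a $\kappa$-Lipschitz gradient, $\psi(0)=0$ and $\nabla\psi(0)=0$. The function $F(y)$ equals $\frac9\Delta f(u+\varrho y)+\frac1{2\kappa}\|y\|^2$ plus a known affine function. Hence a proximal step for $F$ consists of one problem (4) per block. Finally,
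$$0\le\min\Pi\le\Pi(0)=F(0)\le9.$$
To obtain width $8\Delta/9$, it suffices either to certify $\min\Pi\ge1$ or to find $\hat y$ with $\Pi(\hat y)\le8$.

Let $d=n+l+1$. Write $\omega=(\xi,\eta,\theta)\in\mathbb R^n\times\mathbb R^l\times\mathbb R$ and $a(y)=(y,-By,-1)$. We regard $y\mapsto\langle a(y),\omega\rangle$ as a candidate affine minorant of $\psi+\frac\kappa2\|B\cdot\|^2$.

**Procedure GR.** Start with $y^0=\bar y^0=0$, $M_0=4\kappa$, $\mathcal C_0=\mathbb R^d$ and the affine function $\Lambda_0=0$. For $j=0,1,\dots$, perform (i)–(iv). Part (iv) defines $z^j$ and $\delta_j$ and classifies step $j$ as serious or null.

(i) *Tests.* Let $\Omega_j=\{\omega:\|\xi\|^2+\|\eta\|^2\le2\kappa\theta,\ \Lambda_j(\omega)\le4\kappa\theta\}$. Stop if

$$\sum_{i<j,\ i\text{ serious}}(1+\delta_i^2/4)>9\kappa,\tag{15}$$

or if

$$\sup_{\omega\in\Omega_j}\ \min\Big\{9-\theta,\ \min_{i<j,\ i\text{ null}}\big[F(z^i)+\langle a(z^i),\omega\rangle\big]\Big\}\le8.\tag{16}$$

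(ii) *Gradient.* Let $\psi_j$ be the linearization of $\psi$ at $(M_j\bar y^j+y^j)/(M_j+1)$, and let $q^j$ be its gradient. Put

$$V_j(\omega)=\langle\xi,y^j\rangle-\theta+\frac{\|\eta\|^2}{2\kappa}-\psi_j(y^j)+2\|\xi-q^j\|^2.\tag{17}$$

(iii) *Ellipsoid.* Let $(\omega^j,\Sigma_j)$ solve

$$\min\big\{E(\omega,\Sigma)+\Lambda_j(\omega)+\max\{V_j(\omega),0\}\ \big|\ (\omega,\Sigma)\subseteq\mathcal C_j\big\}.\tag{18}$$

Let $\bar V_j$ be the linearization of $V_j$ at $\omega^j$. By the subdifferential sum rule, there is $\alpha_j\in[0,1]$ such that $\alpha_jV_j(\omega^j)=\max\{V_j(\omega^j),0\}$ and $(\omega^j,\Sigma_j)$ minimizes $E+\Lambda_j+\alpha_j\bar V_j$ over the same ellipsoids. With $p^j=4(\xi^j-q^j)$, set

$$\Lambda_{j+1}=\Lambda_j+\alpha_j\bar V_j,\quad M_{j+1}=M_j+\alpha_j,\quad M_{j+1}\bar y^{j+1}=M_j\bar y^j+\alpha_j(y^j+p^j).\tag{19}$$

(iv) *Proximal step.* Put $\Pi_j(y)=F(y)+\psi_j(y)-\langle\eta^j,By\rangle-\|\eta^j\|^2/(2\kappa)$ and

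$$z^j=\arg\min_y\{\Pi_j(y)+\tfrac12\|y-y^j\|^2\},\qquad\delta_j=\|z^j-y^j\|.\tag{20}$$

If $\Pi_j(z^j)+\delta_j^2/4\ge2$, the step is *serious*: set $y^{j+1}=z^j$ and $\mathcal C_{j+1}=\mathcal C_j$. Otherwise it is *null*: set $y^{j+1}=y^j$ and

$$\mathcal C_{j+1}=\mathcal C_j\cap\{\omega:F(z^j)+\langle a(z^j),\omega\rangle\ge3-\delta_j^2/8\}.\tag{21}$$

We first check that the tests give the required conclusions.

**Lemma 3.** *If (15) holds, then $\min\Pi\ge1$. If (16) holds, then a point $\hat y$ with $\Pi(\hat y)\le8$ is obtained without further sweeps.*

*Proof.* Let $y^*$ minimize $\Pi$. Strong convexity gives $\frac12\|y^*\|^2\le9\kappa$. Since $\Pi_i\le\Pi$, (20) gives
$$\Pi_i(z^i)+\tfrac12\delta_i^2+\tfrac12\|z^i-y^*\|^2\le\min\Pi+\tfrac12\|y^i-y^*\|^2.$$
If $\min\Pi<1$, each serious step therefore decreases $\frac12\|y^i-y^*\|^2$ by at least $1+\delta_i^2/4$. This rules out (15).

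For the second claim, fix any $y$ and define $\omega(y)$ by
$$\xi=\nabla\psi(y),\qquad\eta=-\kappa By,\qquad\theta=\psi^*(\xi)+\|\eta\|^2/(2\kappa),$$
where $\psi^*$ is the convex conjugate. Then

$$\langle a(y),\omega(y)\rangle=\psi(y)+\tfrac\kappa2\|By\|^2.\tag{22}$$

We show that $\omega(y)\in\Omega_j$. Since $\psi\le\frac\kappa2\|\cdot\|^2$, we have $\psi^*(\xi)\ge\|\xi\|^2/(2\kappa)$. This is the first condition in $\Omega_j$.

For the second condition, put $b_i=\psi_i(y^i+p^i)+\|p^i\|^2/8$ and $v^i=(M_i\bar y^i+y^i+p^i)/(M_i+1)$. Smoothness, $\psi_i\le\psi$ and $M_i\ge4\kappa$ give
$$(M_i+1)\psi(v^i)\le(M_i+1)\psi_i(v^i)+\frac{\kappa\|p^i\|^2}{2(M_i+1)}\le M_i\psi(\bar y^i)+b_i.$$
Since $M_{i+1}\bar y^{i+1}=(1-\alpha_i)M_i\bar y^i+\alpha_i(M_i+1)v^i$, convexity yields

$$M_{i+1}\psi(\bar y^{i+1})\le M_i\psi(\bar y^i)+\alpha_ib_i.\tag{23}$$

The linearization of $2\|\xi-q^i\|^2$ at $\xi^i$ is $\langle p^i,\xi-q^i\rangle-\|p^i\|^2/8$. The linearization of $\|\eta\|^2$ is a minorant of $\|\eta\|^2$. Hence
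$$\bar V_i(\omega(y))\le\langle\xi,y^i+p^i\rangle-\psi^*(\xi)-b_i.$$
Multiply by $\alpha_i$ and sum over $i<j$. By (19), (23) and Fenchel's inequality,
$$\Lambda_j(\omega(y))\le M_j\big[\langle\xi,\bar y^j\rangle-\psi(\bar y^j)-\psi^*(\xi)\big]+M_0\psi^*(\xi)\le4\kappa\theta.$$
Thus $\omega(y)\in\Omega_j$.

Now suppose that (16) holds. By the minimax theorem, some convex combination of the finitely many affine functions in (16) is at most $8$ throughout $\Omega_j$. Its weights are determined by stored data. Let $\hat y$ be the corresponding combination of $0$ and the points $z^i$. Since $F$ is convex and $F(0)\le9$, we have $F(\hat y)+\langle a(\hat y),\omega\rangle\le8$ on $\Omega_j$. Take $\omega=\omega(\hat y)$ and apply (22). □

While the procedure continues, $\mathcal C_j$ contains an ellipsoid whose potential is bounded independently of $n$.

**Lemma 4.** *If both tests fail at step $j$, then $\mathcal C_j$ contains an ellipsoid with $E+\Lambda_j\le14\kappa+1+\Gamma/2$. In particular, (18) has a solution.*

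*Proof.* Since (16) fails, some $\omega\in\Omega_j$ has $0\le\theta<1$ and $F(z^i)+\langle a(z^i),\omega\rangle>8$ for all null $i<j$. The definition of $\Omega_j$ gives

$$\tfrac12\|\omega\|^2+\Lambda_j(\omega)\le5\kappa+\tfrac12.\tag{24}$$

Obtain $W'$ from $BB^T$ by raising every eigenvalue below $1$ to $1$, and put $W=\operatorname{diag}(I_n,W',1)$. Then $W\succeq I$, $\log\det W=\Gamma$ and

$$\|a(0)\|_{W^{-1}}=1,\qquad\|a(z)-a(y)\|_{W^{-1}}^2\le2\|z-y\|^2.\tag{25}$$

Let $y_0'=0$, and let $y_1',\dots,y_J'$ be the points produced, in order, by the serious steps before step $j$. Define
$$\Sigma=\Big(W+\sum_{r=0}^Ja(y_r')a(y_r')^T\Big)^{-1}.$$
Then $\Sigma\preceq W^{-1}\preceq I$ and $\|a(y_r')\|_\Sigma\le1$ for all $r$. Each $y^i$ with $i<j$ is one of the $y_r'$. Therefore, for every null $i<j$,
$$\|a(z^i)\|_\Sigma\le1+\sqrt2\,\delta_i\le5+\delta_i^2/8.$$
It follows that the ellipsoid $(\omega,\Sigma)$ satisfies all the cuts (21).

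It remains to bound the determinant. Let $Y$ have columns $W^{-1/2}a(y_r')$. Let $U$ be the square matrix of order $J+1$ with $1$ on the diagonal, $-1$ on the superdiagonal and $0$ elsewhere. Then $\det U=1$, and the columns of $YU$ after the first are differences of consecutive columns of $Y$. Hadamard's inequality and (25) give
$$\det(I+Y^TY)=\det\big(U^TU+(YU)^TYU\big)\le2\prod_{i<j,\ i\text{ serious}}(2+2\delta_i^2).$$
Since $\log(2+2\delta^2)\le2(1+\delta^2/4)$ and (15) fails,
$$-\log\det\Sigma=\Gamma+\log\det(I+Y^TY)\le\Gamma+1+18\kappa.$$
Combining this with $\operatorname{tr}\Sigma\le d$ and (24) proves the lemma. □

**Theorem 1.** *Procedure GR returns a bracket of width $8\Delta/9$ after at most $135\kappa+5\Gamma+11\le135K(\mu,\nu)$ sweeps.*

*Proof.* Let $\Phi_j$ be the infimum of $E+\Lambda_j$ over the ellipsoids in $\mathcal C_j$, so that $\Phi_0=0$. By (iii), the minimum of $E+\Lambda_{j+1}$ over these ellipsoids is attained at $(\omega^j,\Sigma_j)$ and is at least $\Phi_j+\max\{V_j(\omega^j),0\}$. Thus $\Phi_{j+1}\ge\Phi_j$ always, and $\Phi_{j+1}\ge\Phi_j+1$ if $V_j(\omega^j)>1$.

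Suppose that step $j$ is null and $V_j(\omega^j)\le1$. Then
$$\begin{aligned}F(z^j)+\langle a(z^j),\omega^j\rangle&=\Pi_j(z^j)+V_j(\omega^j)+\langle\xi^j-q^j,z^j-y^j\rangle-2\|\xi^j-q^j\|^2\\&<(2-\delta_j^2/4)+1+\delta_j^2/8=3-\delta_j^2/8.\end{aligned}$$
Hence $\omega^j\notin\mathcal C_{j+1}$, and Lemma 2 gives $\Phi_{j+1}\ge\Phi_j+1/9$.

Every null step therefore raises $\Phi_j$ by at least $1/9$. If both tests fail at step $j$, then at most $9\kappa$ earlier steps were serious. By Lemma 4, at most $9(14\kappa+1+\Gamma/2)$ were null. So at most $135\kappa+5\Gamma+10$ steps are executed.

Each step uses one sweep, and one more sweep supplies $g(u)$ and $\nabla g(u)$. Lemma 3 provides the new bracket. □

### 3.2. Contractive Property

We next show that Step 1 is an accurate proximal point step for $\mathcal T$.

**Theorem 2.** *Step 1 is well defined and uses at most $CN(\mu_k)$ sweeps. For every $w^*\in\mathcal W^*$,*

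$$D_k\in\mathcal T(\tilde w^k),\qquad\|e^k\|\le\tfrac13\mu_k\|w^k-\tilde w^k\|,\qquad\|D_k\|\le\tfrac32\mu_k\|w^k-w^*\|.\tag{26}$$

*Proof.* Let $x^{(s)}$ minimize $Q_s$, and put $\rho=\|x^{(0)}-x^k\|$. Adding the inequalities $Q_s(x^{(s)})\le Q_s(x^{(0)})$ and $Q_0(x^{(0)})\le Q_0(x^{(s)})$ shows that $\|x^{(s)}-x^k\|\le\rho$ for all $s$.

We use the following observation twice. Let $P$ be $Q_S$ or $P_S$, with minimizer $\hat x$, and let $u^+$ minimize $P-h+h_u$. Strong convexity gives $\nu_S\|u^+-\hat x\|\le\|\nabla h(u)-\nabla h(\hat x)\|$. Since $\nabla h$ is $L_\mu$-Lipschitz and $\nu_S\ge2L_\mu$,

$$\|u^+-u\|\le\tfrac32\|u-\hat x\|.\tag{27}$$

By convexity and smoothness of $h$, part (a) gives a bracket for $Q_S$. By (27), its width is at most $\nu_S\rho^2$.

In part (b), suppose that $(u,c,\Delta)$ is a bracket for $Q_s$ with $\Delta\le\nu_s\rho^2$. Put $v=x^{(s)}-x^k$. Since $-\nu_sv\in\partial(f+h)(x^{(s)})$,
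$$Q_{s-1}(x)\ge(f+h)(x^{(s)})+\tfrac{\nu_s}4\|x-x^k-2v\|^2\ge\min Q_s-\tfrac{\nu_s}2\|v\|^2.$$
Inequality (9) gives $\frac{\nu_s}2\|v\|^2\le\beta\le2\nu_s\rho^2+6\Delta$. Thus $(u,c-\beta,\Delta+\beta)$ is a bracket for $Q_{s-1}$ of width at most $18\nu_{s-1}\rho^2$. Refinement reduces the width to at most $\nu_{s-1}\rho^2$. By induction, and after the two extra refinements, part (b) ends with width at most $\mu\rho_1^2$, where $\rho_1=\rho/18$.

In part (c), a bracket for $P_s$ with point $u_s$ is also a bracket for $P_{s+1}$. The bracket with point $u_s$ therefore has width at most $18^{-s}\mu\rho_1^2$. If $\hat x_s$ minimizes $P_s$, then (9) gives
$$\|u_s-\hat x_s\|\le\sqrt2\,6^{-s}\rho_1,\qquad\|u_s-\hat x_{s+1}\|\le6^{-s}\rho_1.$$
Hence $\|u_{s+1}-u_s\|\le2\cdot6^{-s}\rho_1$. Starting from (27) at $s=S$, backward induction gives $\|\tilde x^k-u_s\|\le3\cdot6^{-s}\rho_1$ for all $s\le S$. Consequently,
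$$\|e^k\|\le\sum_{s=0}^S3\nu_s6^{-s}\rho_1\le\tfrac92\mu\rho_1=\tfrac14\mu\rho.$$

The optimality condition in (d) reads $e^k\in\partial Q_0(\tilde x^k)$. By (11) and (12), this is $D_k\in\mathcal T(\tilde w^k)$. Likewise, the point $\hat w=(x^{(0)},\lambda^k-(Ax^{(0)}-b)/\mu)$ satisfies $\mu(w^k-\hat w)\in\mathcal T(\hat w)$.

Put $\hat\rho=\|w^k-\hat w\|\ge\rho$. Monotonicity of $\mathcal T$ gives
$$\hat\rho\le\|w^k-w^*\|,\qquad\|\tilde w^k-\hat w\|\le\|e^k\|/\mu\le\hat\rho/4.$$
Thus $\frac34\hat\rho\le\|w^k-\tilde w^k\|\le\frac54\hat\rho$, and (26) follows.

Finally, GR is called at most 75 times for each modulus $\nu_s$, and parts (a) and (d) use three sweeps. Theorem 1 gives the count. □

**Theorem 3.** *For every $w^*\in\mathcal W^*$,*

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\tfrac89\|w^k-\tilde w^k\|^2.\tag{28}$$

*Proof.* By (13),
$$\|w^{k+1}-w^*\|^2-\|w^k-w^*\|^2=\|w^{k+1}-\tilde w^k\|^2-\|w^k-\tilde w^k\|^2-\frac2{\mu_k}\langle D_k,\tilde w^k-w^*\rangle.$$
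The inner product is nonnegative by monotonicity. Also $\|w^{k+1}-\tilde w^k\|=\|e^k\|/\mu_k$. Now apply (26). □

### 3.3. Convergence Result

**Theorem 4 (global convergence).** *The sequences $\{w^k\}$ and $\{\tilde w^k\}$ converge to the same point of $\mathcal W^*$.*

*Proof.* By (28), $\{w^k\}$ is bounded and $w^k-\tilde w^k\to0$. Since $\mu_k\le L+\sigma_1$, (12) and (26) give $D_k\to0$. The graph of $\mathcal T$ is closed, so any cluster point $w^\infty$ belongs to $\mathcal W^*$. By (28), $\|w^k-w^\infty\|$ is nonincreasing, and hence it tends to zero. □

## 4. Iteration Complexity

We now count all sweeps, including those inside GR.

**Theorem 5.** *Under the assumptions of Section 1, for every $\varepsilon>0$ there is an index $k_\varepsilon$ such that*
$$\operatorname{Res}(\tilde w^k)\le\|D_k\|\le\varepsilon R\qquad\text{for all }k\ge k_\varepsilon.$$
*The total number of sweeps in iterations $0,\dots,k_\varepsilon$ is bounded by (5), and also by (6) for every $1\le p<\infty$. The constant $C$ is absolute.*

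*Proof.* Let $\mu$ be the largest grid value not exceeding $2\varepsilon/3$. Let $k_\varepsilon$ be the least $k\ge0$ with $N(\mu)\le2^{k+2}$. For $k\ge k_\varepsilon$ we have $\mu_k\le\mu$, so (26) and (28) give the residual bound. By Theorem 2, the number of sweeps is at most $C\sum_{k\le k_\varepsilon}2^{k+2}\le CN(\mu)$.

If $\mu=L+\sigma_1$, then $N(\mu)\le4$ and we are done. Otherwise $\mu>\varepsilon/3$, and

$$S+1\le C\log\big(2+(L+\sigma_1)/\varepsilon\big).\tag{29}$$

Fix $r\ge0$ and $\nu\ge\mu$. Choosing $\widehat L=L+\nu+\sigma_{r+1}^2/\mu$ in (10) gives
$$K(\mu,\nu)\le2+\sqrt{L/\nu}+\frac{\sigma_{r+1}}{\sqrt{\mu\nu}}+2r\log_+\frac{\sigma_1}\mu.$$
Summing over $\nu=2^s\mu$ and using (29) proves (5).

Next, put $\gamma=(\|A\|_p/\sqrt{\mu\nu})^{p/(p+1)}$ and choose $\widehat L=L+\nu\gamma^2$. Since $\log_+a\le\frac2pa^{p/2}$,
$$\sum_i\log_+\frac{\sigma_i^2}{\mu\widehat L}\le\frac{2\|A\|_p^p}{p(\mu\widehat L)^{p/2}}\le2\gamma.$$
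Hence $K(\mu,\nu)\le1+\sqrt{L/\nu}+3\gamma$. Doubling $\nu$ multiplies $\gamma$ by at most $2^{-1/4}$, so the last two terms sum geometrically. The right side of (29) is itself bounded by (6), because $\sigma_1\le\|A\|_p$ and $p/(p+1)\ge1/2$. This proves (6). □

**Corollary 1.** *Let $w^{[t]}$ be the last predictor $\tilde w^k$ completed within $t$ sweeps. There are absolute constants $C,c>0$ such that, for $t\ge C$ and $1\le p<\infty$,*

$$\operatorname{Res}(w^{[t]})\le C\Big(\frac L{t^2}+\frac{\|A\|_p}{t^{1+1/p}}\Big)R,\tag{30}$$

*and, for $t\ge C(l+1)$,*

$$\operatorname{Res}(w^{[t]})\le\Big(\frac{CL}{t^2}+(L+\sigma_1)e^{-c\sqrt{t/(l+1)}}\Big)R.\tag{31}$$

*Proof.* In each case, let $\varepsilon$ be the coefficient of $R$. If $C$ is large and $c$ is small, then (6), respectively (5) with $r=l$, is at most $t$. □

By Lemma 1, these estimates also bound the quantity in (3) at the point $w^{[t]}$, up to the factor $c_0^2$. Taking $p=2$ gives the order $(L^2/t^4+\|A\|_F^2/t^3)R^2$. For fixed $l$, $L$ and $\|A\|$, (31) gives the order $R^2/t^4$. The order in (3) is $R^2/t$.

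## 5. Lower Bounds

Consider any deterministic method that knows $A$, $b$ and $L$ and accesses the blocks only through sweeps. It may choose all points and parameters adaptively and perform arbitrary computations in between. The constructions below are resisting-oracle chains in the manner of [10, 26, 27]. The first one is classical.

**Theorem 6.** *Fix $m,t\ge1$, $L>0$ and $\sigma_1\ge\dots\ge\sigma_l\ge0$. For every such method using at most $t$ sweeps, there is an instance of (1) with these singular values, $w^0=0$ and $R>0$, on which the output $w$ satisfies*

$$\operatorname{Res}(w)\ge\max\Big\{\frac L{(2t+2)^2},\ \frac{\sigma_{2t+2}}{2t+2}\Big\}R.\tag{32}$$

*Proof.* Put $r=2t+2$ and $b=0$, and let every $\mathcal X_i$ be the whole space. Set $A_i=0$ and $f_i=g_i=0$ for $i\ge2$. Let $x_1=(y,z)\in\mathbb R^l\times\mathbb R^r$ and $A_1x_1=\operatorname{diag}(\sigma_i)y$. We give one instance for each term in (32).

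In each instance only one of the two oracles carries information. Denote its query points by $v^0,\dots,v^{t-1}$, and the first block of the output by $v^t$. Once $v^k$ is known, choose a unit vector $c_k\in\mathbb R^r$ orthogonal to $c_0,\dots,c_{k-1}$ and to the $z$-parts of $v^0,\dots,v^k$. This is possible because $2k+1<r$. Write $\zeta_j=\langle c_j,z\rangle$. At $v^k$ we then have $\zeta_j=0$ for all $j\ge k$.

*First term.* Let $f_1=0$ and
$$g_1=\frac L8\sum_{j=0}^t(\zeta_j-\zeta_{j-1})^2,\qquad\zeta_{-1}=1.$$
This function is convex with an $L$-Lipschitz gradient. Its value and gradient at $v^k$ depend only on $c_0,\dots,c_k$, so the construction is consistent.

A direct computation gives $\langle\nabla_zg_1,\sum_j(j+1)c_j\rangle=\frac L4(\zeta_t-1)$. At the output $\zeta_t=0$, and $A_1^T\lambda$ has no $z$-component. Hence $\operatorname{Res}(w)\ge L/(4(t+1)^{3/2})$. The point with $z=\sum_jc_j$ and all other coordinates zero is a KKT point, and $0$ is not. Thus $0<R\le\sqrt{t+1}$, which gives the first term.

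*Second term.* We may assume $\sigma_r>0$. Choose orthonormal vectors $a_0,\dots,a_t$ by the same rule, using the $y$-parts of the queries, within the span of the first $r$ coordinate vectors of $\mathbb R^l$. Write $\chi_j=\langle a_j,y\rangle$. Let $g_1=0$, and let $f_1$ be the indicator function of the affine set
$$\zeta_0+\chi_0=1,\qquad\zeta_j+\chi_j=\zeta_{j-1}-\chi_{j-1}\quad(1\le j\le t).$$

The normals of these equations are mutually orthogonal, and $v^k$ satisfies the equations with $j>k$. The solution of (4) is the projection of $v^k$ onto the set. It therefore depends only on the vectors with indices at most $k$, and the construction is consistent.

If the output lies outside the set, its residual is infinite. Otherwise, summing the equations and using $\zeta_t=\chi_t=0$ gives $2\sum_{j<t}\chi_j=1$. Therefore $\|Ax-b\|\ge\sigma_r/(2\sqrt t)$. The same point as before is a KKT point, so $0<R\le\sqrt{t+1}$. This gives the second term. □

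Suppose that a deterministic method guarantees accuracy $\varepsilon$ in $t$ sweeps for the given $L$ and spectrum. Then (32) forces
$$\sqrt{L/\varepsilon}\le2t+2,\qquad r+\sigma_{r+1}/\varepsilon\le4t+3\quad\text{for }r=2t+1.$$
Thus (5) is optimal for every spectrum, up to a constant and its squared logarithm. Taking $2t+2$ equal nonzero singular values in (32) shows that (6) and (30) are optimal up to an absolute constant, for given $L$ and $\|A\|_p$.

## 6. Conclusion

We have given a convergent splitting method for (1) whose sweep complexity is governed by the singular values of $A$. Its squared KKT residual is $O(L^2/t^4+\|A\|_F^2/t^3)$, which is optimal for deterministic methods. Moreover, $l$ constraints add only $l$ times a squared logarithm to the unconstrained complexity $\sqrt{L/\varepsilon}$. We have not determined the exact logarithmic factor in (5). Whether the same bounds can be reached with inexpensive updates in place of (16) and (18) also remains open.
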